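# How Hard Is One Secret? A Complexity Analysis of the Open-Source AI Race

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mladenovic, Courville and Gidel model open-sourcing as a race in which each of $k$ teams maximizes its progress minus that of its best competitor. They compute pure equilibria by mixed-integer programming and propose a Bayesian extension. We show that a minimal extension is already intractable: one team privately knows its own community gain, and every other parameter is public.

With continuous actions and complete information, an equilibrium can be found in polynomial time. With one private number drawn from an explicitly listed prior, the problem is PPAD-complete, even with inverse-polynomial error. It remains PPAD-hard when that number is uniform on $[1,2]$. On the other hand, every continuous Bayesian race with $K$ states can be solved exactly by $k^{O(K\log k)}$ linear programs. If the two-dimensional Brouwer problem needs time exponential in its circuit size, the exponent of any exact algorithm must grow linearly with $K$. With discrete actions, one private bit makes the existence of a pure equilibrium NP-complete.

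## 1 Introduction

A team that opens its model receives help from the community and also helps its rivals. Mladenovic, Courville and Gidel [1] study this trade-off in a winner-takes-all race. For binary actions, they state that deciding whether a non-trivial pure equilibrium exists is NP-hard. For partial openness, they prove that a pure equilibrium exists and describe the equilibria by a mixed-integer program. They propose two further steps: hardness for the existence of *any* pure equilibrium, and a Bayesian model in which the benefits of openness are not fully known.

We ask how far these results can be pushed. Under complete information, a short lexicographic argument shows that pure equilibria always exist and that two linear programs solve the continuous race. Our main result is that this tractability does not survive a single privately known parameter, unless PPAD is solvable in polynomial time.

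**Our assumptions:**

We keep the utilities of [1] and assume simultaneous moves and a common prior. The hardness results concern *one-secret races*, in which only one team's community gain is uncertain and only that team observes it. The algorithm allows uncertainty about all parameters and arbitrary information partitions.

**Our contributions:**

1. **One secret makes the continuous race PPAD-complete** for explicitly listed priors (Theorem 3). Hardness holds with parameters in $[0,4]$ and error $k^{-9}$, and also for the fixed uniform prior on $[1,2]$.
2. **The number of states controls the difficulty.** Every continuous race with $K$ states has an exact equilibrium certified by $O(\log k)$ leader and runner-up pairs per state (Theorem 2). This gives a quasi-polynomial algorithm for polylogarithmic $K$. Under an exponential-time hypothesis for 2D-Brouwer, the linear dependence of its exponent on $K$ is necessary (Theorem 4). Certificates of constant size do not suffice, even under complete information (Proposition 2).
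3. **One private bit makes pure existence NP-complete in the discrete race** (Theorem 1).

## 2 Related Work

**AI Race Related Work**

The closest work is [1], whose game we use. Armstrong, Bostrom and Shulman [2] compare information regimes in a race over safety precautions. Raman, Fang and Chen [3] give conditions for pure equilibria in leaderboard competition. We know of no earlier complexity results for the Bayesian version of [1].

**Equilibrium Complexity Related Work**

Existence of pure Bayes–Nash equilibria is NP-hard in general games [4]. PPAD-completeness is known for first-price auctions with subjective priors [5] and for general concave games [6]. These results do not directly apply here, because the race is close to a game of common interest: teams that never lead all minimize the same function.

We reduce from problems of Mehta [7] and of Papadimitriou and Peng [8]. The idea of evaluating a circuit by minimizing an objective with graded gate weights is taken from [7]. Membership in PPAD uses Etessami and Yannakakis [9]. Proposition 1 is an instance of the standard lexicographic improvement argument; see [10].

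**Small Supports Related Work**

Sampling yields approximate equilibria with logarithmic support [11, 12]. We use the same idea with medians in place of means, which here gives exact equilibria. Proposition 2 adapts the use of digraphs by Anbalagan et al. [13] to force large supports in well-supported equilibria.

## 3 Model

There are $k\ge2$ teams. Team $i$ chooses $a_i\in\{0,1\}$ in the discrete race and $a_i\in[0,1]$ in the continuous race. As in [1],

$$
\mu_j(\mathbf a)=\delta_ja_j+\sum_{i\ne j}\Delta_{ij}a_i+d_j,
\qquad
u_i(\mathbf a)=\mu_i(\mathbf a)-\max_{j\ne i}\mu_j(\mathbf a).
$$

Here $\delta_j$ is a community gain, $\Delta_{ij}$ is a spillover and $d_j$ is a baseline.

A **Bayesian race** lists $K$ states $\omega$, each with a rational probability $\pi_\omega>0$ and rational parameters. We write $L$ for the input length. Each team $i$ has a partition of the states and chooses an action $a_{i,I}$ for each block $I$. We call $(i,I)$ an *agent*.

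A profile is an *$\varepsilon$-equilibrium* if no agent can raise its conditional expected utility by more than $\varepsilon$. An *equilibrium* has $\varepsilon=0$. All equilibria of races in this paper are pure.

In a **one-secret race**, only the gain $\delta_0$ of a distinguished team $0$ varies. Team $0$ observes it, and the other teams observe nothing.

**Score form.** Adding the same function to every $\mu_j$ changes no utility. Under complete information, define the *scores*

$$f_j=\mu_j-\sum_i\delta_ia_i.$$

Since $f_i$ does not depend on $a_i$, team $i$ minimizes its *cost* $\max_{j\ne i}f_j$. Conversely, any affine scores with each $f_i$ independent of $a_i$ define a race.

To construct a one-secret race, write $z=a_0$. We choose affine scores $f_j$ for $j\ne0$, each independent of $a_j$, and put

$$
f_0=\theta z-H,\qquad \mu_j=f_j+C\sum_i a_i+C'\quad\text{for all }j. \tag{1}
$$

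Only $\delta_0=C+\theta$ depends on the secret $\theta$. Large constants $C,C'$ make all parameters nonnegative. Team $0$ minimizes $\max_{j\ne0}f_j-\theta z$, and every other team minimizes its expected cost.

A team is *passive* if its action appears in no score. A passive team is always best-responding.

## 4 Nash Equilibrium - Discrete Actions

### 4.1 The Existence of Pure Nash Equilibrium - Discrete Actions

We begin with the complete-information baseline, which covers both action sets.

**Proposition 1 (Complete Information).** *If $K=1$, both the discrete and the continuous race have an equilibrium. In the continuous race, one can be found in polynomial time.*

*Proof.* Let $F_1\ge F_2$ be the two largest scores, counted with multiplicity. Choose a profile that minimizes $(F_1,F_1+F_2)$ lexicographically.

A profitable deviation by team $i$ keeps $f_i$ fixed and lowers $c_i=\max_{j\ne i}f_j$. If $c_i>f_i$ before the deviation, then $F_1$ falls. Otherwise $F_1=f_i$ is unchanged and $F_2=c_i$ falls. Both cases contradict minimality.

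Finally, $F_1=\max_jf_j$ and $F_1+F_2=\max_{j<l}(f_j+f_l)$. Two successive linear programs therefore find the minimizer over $[0,1]^k$. ∎

So under complete information the existence question proposed in [1] always has the answer yes.

### 4.2 Complexity of Finding Pure Nash Equilibrium - Discrete Actions

**Theorem 1 (One Private Bit).** *Deciding whether a discrete one-secret race has an equilibrium is NP-complete, even when $\delta_0$ takes two equally likely values.*

*Proof.* A profile can be checked in polynomial time. For hardness, take a 3-SAT formula in variables $x$. Let $n_\Gamma(x)$ be the affine function counting the true literals of clause $\Gamma$.

**Game Construction.** There is one team for each variable, and there are two teams $P,Q$ with actions $p,q$. Define

$$
G=\max\Big\{2p,\ \max_\Gamma 4\big(1-n_\Gamma(x)-p-q\big)\Big\}.
$$

If $p=1$, then $G=2$. If $p=0$, then $G=4$ when $q=0$ and some clause fails, and $G=0$ otherwise.

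The scores are as follows.

- Team $P$ has score $5-10z$.
- For each affine function $\phi$ in the maximum defining $G$, a passive team has score $\phi-10z$.
- Two passive teams have scores $\pm(p-q)-10(1-z)$.
- Team $Q$ and the variable teams have score $-20$.

Use (1) with $H=20$ and $\theta=\pm10$.

**Equilibria.** Team $0$ has objective $5$ at $z=0$ and $|p-q|-\theta$ at $z=1$. It therefore plays $z=1$ exactly when $\theta=10$. Twice the expected cost is then $G+|p-q|$ for $P$, and $5+|p-q|$ for $Q$ and the variable teams.

The variable teams are indifferent, and $Q$ is best-responding exactly when $q=p$. At $p=q=1$, team $P$ can lower its doubled cost from $2$ to $1$. At $p=q=0$, deviating gives $P$ a doubled cost of $3$. Staying gives $0$ if $x$ satisfies the formula and $4$ otherwise. Hence an equilibrium exists exactly when the formula is satisfiable. ∎

## 5 Nash Equilibrium - Continuous Actions

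With continuous actions, existence survives private information. We first prove this in a form that yields an algorithm, and then prove the lower bounds.

### 5.1 The Existence of Pure Nash Equilibrium - Continuous Actions

A *ranking* is an ordered pair $\rho=(j,l)$ of distinct teams. At a given profile, it is *valid* in state $\omega$ if $\mu_j^\omega\ge\mu_l^\omega\ge\mu_i^\omega$ for all $i\notin\{j,l\}$. Put $\rho(j)=l$ and $\rho(i)=j$ for $i\ne j$, and define

$$\sigma_i^\omega(\rho)=\delta_i^\omega-\Delta^\omega_{i,\rho(i)}.$$

If $\rho$ is valid, then $\rho(i)$ is a best competitor of $i$. The inequality $u_i\le\mu_i-\mu_{\rho(i)}$ holds everywhere and is tight at the given profile. So changing $i$'s action by $t$ gives

$$
u_i^\omega(\text{new})-u_i^\omega(\text{old})\le t\,\sigma_i^\omega(\rho). \tag{2}
$$

A *certificate* for a profile consists of a nonempty set $R_\omega$ of valid rankings for each state, such that every agent satisfies

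$$
\begin{aligned}
\sum_{\omega\in I}\pi_\omega\min_{\rho\in R_\omega}\sigma_i^\omega(\rho)>0&\ \Longrightarrow\ a_{i,I}=1,\\
\sum_{\omega\in I}\pi_\omega\max_{\rho\in R_\omega}\sigma_i^\omega(\rho)<0&\ \Longrightarrow\ a_{i,I}=0.
\end{aligned}\tag{3}
$$

A profile with a certificate is an equilibrium. To see this, apply (2) with the minimizing rankings when $t>0$ and with the maximizing rankings when $t<0$.

**Theorem 2 (Short Certificates).** *Every continuous Bayesian race with finitely many states has an equilibrium with a certificate in which $|R_\omega|\le N:=\lfloor\log_2k\rfloor+2$ for all $\omega$.*

*Proof.* Let $S$ bound all $|\sigma_i^\omega(\rho)|$. Consider triples $(\mathbf a,\lambda,g)$, where $\mathbf a$ is a profile, each $\lambda^\omega$ is a distribution on rankings, and each $g_i^\omega$ lies in $[-S,S]$. Map such a triple to the set of all $(\mathbf a',\lambda',g')$ for which:

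- $a'_{i,I}$ maximizes $t\sum_{\omega\in I}\pi_\omega g_i^\omega$ over $t\in[0,1]$;
- $\lambda'^{\,\omega}$ is supported on rankings valid in state $\omega$ at $\mathbf a$;
- $g_i'^{\,\omega}$ is a median of $\sigma_i^\omega$ under $\lambda^\omega$, that is, a minimizer of $t\mapsto\mathbb E_{\lambda^\omega}|\sigma_i^\omega-t|$.

The values are nonempty and convex. The graph is closed, because validity is a closed condition and both objectives are continuous. Kakutani's theorem gives a fixed point $(\mathbf a,\lambda,g)$.

Fix a state $\omega$. Each of the $2k$ sets

$$\{\rho:\sigma_i^\omega(\rho)\le g_i^\omega\},\qquad \{\rho:\sigma_i^\omega(\rho)\ge g_i^\omega\}$$

has $\lambda^\omega$-mass at least $1/2$. The probability that $N$ independent samples miss at least one of these sets is at most $2k\,2^{-N}<1$. Hence some set $R_\omega$ of at most $N$ valid rankings satisfies

$$\min_{R_\omega}\sigma_i^\omega\le g_i^\omega\le\max_{R_\omega}\sigma_i^\omega\quad\text{for all }i.$$

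The first fixed-point condition now implies (3). ∎

The bound $N$ cannot be replaced by a constant, even in the original model of [1].

**Proposition 2 (Unavoidable Ties).** *For every $r\ge1$, there is a continuous race with $K=1$ in which every equilibrium has more than $r$ teams tied for the lead, and every certificate has more than $r$ rankings.*

*Proof.* By [13, Theorem 4.4], there is a finite digraph with no directed cycle of length at most $r$ in which, for every set of at most $r$ vertices, some vertex has an arc to all of them. Let it have $n$ vertices. Put $e_{ij}=-1$ if $i\to j$ is an arc, and $e_{ij}=1$ otherwise.

For each vertex $j$, create a team with action $x_j$ and score $-1$, and a passive team with score

$$f_j=x_j+\frac1{3n}\sum_{i\ne j}e_{ij}x_i.$$

Only passive teams can lead, and we identify them with vertices. Let $T$ be either the set of leaders at an equilibrium or the set of first entries in a certificate. Suppose $|T|\le r$.

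Some vertex $v$ has an arc to all of $T$. Every score in $T$ strictly decreases in $x_v$, so $x_v=1$, by the equilibrium condition or by (3). Since $T$ induces an acyclic digraph, some $w\in T$ has no arc into $T$. Every score in $T$ strictly increases in $x_w$, so $x_w=0$. Then $f_v\ge2/3>1/3\ge f_w$, although $w$ is a leader. ∎

### 5.2 Complexity of Finding Pure Nash Equilibrium - Continuous Actions

**Corollary 1 (Exact Algorithm).** *An exact equilibrium of a continuous Bayesian race with $K$ states can be computed in time $k^{O(K\log k)}\operatorname{poly}(L)$.*

*Proof.* Enumerate the at most $k^{2NK}$ choices of $(R_\omega)$. For each choice, validity and (3) are linear constraints on the profile. Every feasible point is an equilibrium, and Theorem 2 shows that some choice is feasible. ∎

**Simulating a Circuit with One Secret**

Write $[t]=\min\{1,\max\{0,t\}\}$. A *circuit* has inputs $x_1,\dots,x_m$ and gates $y_g=[A_g]$ for $g=1,\dots,s$. Each $A_g$ is a rational affine function of the inputs and earlier gates. There are distinct output gates $o(1),\dots,o(m)$.

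A *$\xi$-solution* is a point $v=(x,y)\in[0,1]^{m+s}$ with

$$|y_g-[A_g(v)]|\le\xi\quad\text{and}\quad|x_r-y_{o(r)}|\le\xi\qquad\text{for all }g,r.$$

A $0$-solution gives a fixed point of the function computed by the circuit.

Define weights backwards from the last gate by

$$
w_g=1+\sum_{g'>g}w_{g'}\Big|\frac{\partial A_{g'}}{\partial y_g}\Big|,
\qquad
B_r=1+\sum_g w_g\Big|\frac{\partial A_g}{\partial x_r}\Big|.
$$

Let $\|A\|$ be the sum of the absolute values of the coefficients of $A$, including its constant term, and put

$$Z=\sum_gw_g(1+\|A_g\|)+3\sum_rB_r.$$

All these numbers have polynomial bit length.

We also allow $\delta_0$ to be uniform on $[1,2]$. In that case team $0$ uses a measurable strategy, which must be an $\varepsilon$-best response almost surely.

**Lemma 1 (Simulation).** *Given a circuit and an integer $b\ge1$, put $K=\lceil s/b\rceil+m+1$. In time $4^b$ times a polynomial in the circuit's length, one can construct a one-secret race with the following properties.*

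1. *It has at most $2m+s+3+2^{b+1}\lceil s/b\rceil$ teams, including one for each input and each gate.*
2. *All parameters lie in $[0,4]$, and $\delta_0$ is uniform on $K$ values in $[1,2]$.*
3. *In every $\varepsilon$-equilibrium, the actions of the input and gate teams form a $\xi$-solution, where $\xi=2^{10}K^4Z^2\varepsilon$.*

*Property 3 also holds if the prior is replaced by the uniform distribution on $[1,2]$.*

*Proof.* The secret determines team $0$'s action, and that action determines which group of teams is in front. We call these groups *scenes*. An uninformed team faces the average of the scenes.

**Game Construction.** Each of the $K$ scenes has a left list and a right list of affine functions of $v$, called *pieces*. Each entry of each list is owned by a different team. The owner is a new passive team unless stated otherwise.

- **Gate scenes.** Split the gates into $\lceil s/b\rceil$ blocks of size at most $b$. For each block $D$, both lists consist of the $2^{|D|}$ pieces $\sum_{g\in D}\pm w_g(y_g-A_g)$.
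- **Feedback scenes.** For each input $r$, write $y=y_{o(r)}$. The left list has the single piece $2B_ry$, owned by team $x_r$. The right list has the piece $2B_rx_r$, owned by team $y$, and the piece $2B_ry$.
- **Balancing scene.** Both lists have the single piece $-\sum_rB_r(x_r+2y_{o(r)})$.

No piece depends on its owner's action. Every piece $\phi$ has $\|\phi\|\le Z$. Set

$$
h=\frac1{2K},\qquad \gamma=\frac1{16K^2Z}\le\frac h4,\qquad \kappa=\frac{h\gamma}{8Z},\qquad \theta_t=(2t-1)h.
$$

Number the scenes $t=1,\dots,K$, and let $p_t^\pm=\theta_t\pm(h-\gamma)$. We use the tangents to a parabola,

$$T_p(z)=pz-\frac{p^2}2=\frac{z^2}2-\frac{(z-p)^2}2.$$

The owner of a piece $\phi$ in scene $t$ has score

$$
T_{p_t^-}(z)+\kappa\phi(v)\ \text{ in the left list},\qquad T_{p_t^+}(z)+\kappa\phi(v)\ \text{ in the right list}.
$$

Gate teams that own no piece have score $-3$. Apply (1) with $H=3$, $C=1$ and $C'=3$, and let $\theta$ be uniform on $\{\theta_1,\dots,\theta_K\}$. This gives properties 1 and 2.

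Owners have score at least $-1$, and all other teams have score at most $-2$. So only owners matter in the maxima below.

**The Informed Team.** We may assume $\xi\le1$, which is the same as $\varepsilon\le\gamma^2/4$.

Suppose $|z-\theta_t|\le\gamma/2$. Both points $p_t^\pm$ are within $h-\gamma/2$ of $z$, and every other tangent point is at distance at least $h+\gamma/2$. So both tangents of scene $t$ exceed all other tangents by at least $h\gamma>2\kappa Z$. This proves:

> $(*)$ If $|z-\theta_t|\le\gamma/2$, then for every $v$, each score in scene $t$ exceeds each score outside it.

Now fix $v$, and let $\theta$ lie in

$$J_t=[\theta_t-h+2\gamma,\ \theta_t+h-2\gamma].$$

Team $0$ minimizes the convex function $c(z)=\max_{j\ne0}f_j-\theta z$. On the interval in $(*)$, this function is the maximum of two lines. Their slopes are $p_t^--\theta\le-\gamma$ and $p_t^+-\theta\ge\gamma$.

The two tangents agree at $\theta_t$, so these lines cross at a point $z^*$ with

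$$|z^*-\theta_t|\le\frac{2\kappa Z}{2(h-\gamma)}\le\frac\gamma4.$$

By convexity, $c(z)\ge c(z^*)+\gamma|z-z^*|$ on all of $[0,1]$. Every $\varepsilon$-best response is therefore within $\gamma/4$ of $z^*$, and $(*)$ applies to it.

**The Input and Gate Teams.** Fix $\theta\in J_t$ and such an action $z$. A deviation by an input or gate team leaves $z$ unchanged, so $(*)$ holds before and after it. Up to terms independent of its own action, that team's cost is $\kappa$ times the following entry.

| Scene | Cost |
|---|---|
| Gate block $D$ | $\sum_{g\in D}w_g\lvert y_g-A_g\rvert$ |
| Feedback $r$, for team $x_r$ | $2B_r\max\{x_r,y_{o(r)}\}$ |
| Feedback $r$, for team $y_{o(r)}$ | $2B_ry_{o(r)}$ |
| Feedback $r$, for any other team | $0$ |
| Balancing | $-\sum_rB_r(x_r+2y_{o(r)})$ |

The second and third rows differ because each team omits its own score from the maximum. This lets an input follow its output without the output being pulled toward the input.

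Put $\Psi=\sum_gw_g|y_g-A_g|$. Sum over the scenes and use $2\max\{x,y\}=x+y+|x-y|$. Again up to terms independent of the team's own action, the totals are

$$
\Psi\ \text{ for a gate team},\qquad \Psi+B_r|x_r-y_{o(r)}|\ \text{ for input team }x_r. \tag{4}
$$

Let gate team $y_g$ move to $[A_g(v)]$, a distance $e$. Its own term in $\Psi$ falls by $w_ge$, and the later terms rise by at most $(w_g-1)e$ in total. Similarly, let input team $x_r$ move to $y_{o(r)}$, a distance $e$. Its extra term falls by $B_re$, and $\Psi$ rises by at most $(B_r-1)e$. In both cases the total (4) falls by at least $e$.

**Averaging over the Secret.** Under either prior, the intervals $J_t$ all have the same mass, which is at least $h$. Their complement has mass at most $4K\gamma$. On the complement, the move raises the cost by at most $\kappa Ze$, whatever team $0$ plays. The expected gain from the move is therefore at least

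$$\kappa e\,(h-4K\gamma Z)=\frac{\kappa he}2=\frac{\gamma^2e}4.$$

In an $\varepsilon$-equilibrium this forces $e\le4\varepsilon/\gamma^2=\xi$. ∎

**Theorem 3 (One Secret Is PPAD-Complete).** *For continuous one-secret races with an explicitly listed finite prior, finding an exact equilibrium and finding a $k^{-9}$-equilibrium are both PPAD-complete. Hardness holds with equally likely values and all parameters in $[0,4]$. If $\delta_0$ is instead uniform on $[1,2]$, finding the uninformed teams' actions in some $k^{-9}$-equilibrium is PPAD-hard.*

*Proof.* **Hardness.** A threshold game consists of a digraph on $n$ vertices and a threshold $\tau\in(0,1)$. For $x\in[0,1]^n$, let $S_i$ be the sum of $x_j$ over the in-neighbours $j$ of $i$. By [8, Theorem 4.7], there is a constant $\varepsilon_0>0$ for which it is PPAD-hard to find $x$ such that, for all $i$,

$$
S_i>\tau+\varepsilon_0\Rightarrow x_i\le\varepsilon_0,\qquad S_i<\tau-\varepsilon_0\Rightarrow x_i\ge1-\varepsilon_0. \tag{5}
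$$

Use the circuit with gates $y_i=[x_i+\tau-S_i]$ and outputs $o(i)=i$. Here $w_i=1$, $B_i=O(n)$ and $Z=O(n^2)$. Lemma 1 with $b=1$ gives $K=2n+1$ and $k=\Theta(n)$.

Under either prior, a $k^{-9}$-equilibrium yields a $\xi$-solution with $\xi=O(1/n)$. After adding isolated vertices if necessary, $2\xi\le\varepsilon_0$. Hence

$$\big|x_i-[x_i+\tau-S_i]\big|\le\varepsilon_0.$$

If $S_i>\tau+\varepsilon_0$, the left side equals $\min\{x_i,S_i-\tau\}$, so $x_i\le\varepsilon_0$. The other implication in (5) is symmetric.

**Membership for Finite Priors.** Form a finite game with two kinds of players. For each team $i$ and state $\omega$, an auxiliary player chooses a team $j(i,\omega)\ne i$ and receives $\mu^\omega_{j(i,\omega)}$. Each agent chooses $a_{i,I}\in\{0,1\}$ and receives

$$a_{i,I}\sum_{\omega\in I}\pi_\omega\big(\delta_i^\omega-\Delta^\omega_{i,j(i,\omega)}\big).$$

Payoffs are sums of pairwise terms, so this is a polymatrix game. Finding an exact mixed equilibrium of such a game is in PPAD [9].

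Read each agent's probability of playing $1$ as its continuous action. By linearity, each auxiliary player mixes only over best competitors of its team. Inequality (2) holds for every best competitor. Averaging it shows that a profitable deviation in the race would give a profitable deviation in the polymatrix game. So the profile is an equilibrium of the race.

**Existence for the Uniform Prior.** Team $0$ has a unique best response unless $\delta_0$ equals some $\Delta_{0j}$. For almost every $\delta_0$, this response is thus continuous in the other teams' actions. Map each profile of the uninformed teams to their best responses against that profile and team $0$'s induced strategy. The values are convex by concavity, and the graph is closed by dominated convergence. Kakutani's theorem gives an equilibrium, and rounding gives approximate equilibria with rational uninformed actions. So this search problem also always has a solution. ∎

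By Corollary 1, races with polylogarithmically many states cannot be PPAD-hard unless PPAD has quasi-polynomial algorithms. We can nevertheless give a conditional lower bound for fixed $K$.

**Dependence on the Number of Values**

In 2D-Brouwer, a Boolean circuit of size $n$, counting inputs and gates, three-colours a square grid under Sperner-type boundary conditions. The task is to find a trichromatic unit square. This problem is PPAD-complete; see [7, Section 2.2].

*Hypothesis B.* For some $c>0$, no algorithm solves 2D-Brouwer in time $O(2^{cn})$.

This is modelled on the exponential-time hypothesis for PPAD [14]. That hypothesis concerns End-of-a-Line and allows polylogarithmic losses in the exponent, which Hypothesis B does not.

**Theorem 4 (The Exponent Grows with $K$).** *There is an absolute constant $A$ with the following property. Fix $K\ge4$ and $\alpha\ge1$. If exact equilibria of continuous one-secret races with at most $K$ equally likely values can be found in time $O(L^\alpha)$, then 2D-Brouwer can be solved in time*

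$$2^{A\alpha n/(K-3)}\operatorname{poly}(n).$$

*Under Hypothesis B, therefore, $\alpha\ge c(K-3)/A$.*

*Proof.* Mehta [7, Section 3, steps $S_1$–$S_6$ and Lemma 12] converts an instance in polynomial time into a map $[0,1]^2\to[0,1]^2$ whose fixed points yield trichromatic squares. The map is computed by $O(n)$ operations: maximum, addition and multiplication by a constant. All constants are rational and of polynomial bit length.

Choose a number $W$ of polynomial bit length that bounds the absolute values of all intermediate results. Replace each maximum using

$$\max\{U,V\}=V+2W\Big[\frac{U-V}{2W}\Big].$$

Absorb the linear operations into the affine forms, and add two output gates. This gives a circuit in our sense with $m=2$ and $s\le A_0n$, for an absolute constant $A_0$.

Apply Lemma 1 with $b=\lceil s/(K-3)\rceil$. The secret takes at most $K$ values. The race's length and construction time are at most

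$$4^b\operatorname{poly}(n)\le 2^{2A_0n/(K-3)}\operatorname{poly}(n).$$

An exact equilibrium gives a $0$-solution, and hence a trichromatic square. Take $A=2A_0$. ∎

## 6 Discussion

The continuous race of [1] is solvable in polynomial time, and hiding one community gain makes it PPAD-complete. In the discrete race, one hidden bit can destroy every pure equilibrium.

This gives disclosure requirements, which [1] mentions as a policy tool, a computational meaning. If the secret is truthfully published before the teams move, Proposition 1 applies in each state. Pure existence returns in the discrete race, and polynomial-time computation returns in the continuous one. Our lower bounds are worst-case statements about races with many teams and designed spillovers. They do not say that an observed race is hard to solve.

A factor $\log k$ separates the exponents in Corollary 1 and Theorem 4. In particular, we do not know whether two states admit a polynomial-time algorithm. Proposition 2 shows that enumerating certificates of constant size will not provide one.

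## References

1. A. Mladenovic, A. Courville, G. Gidel. Why open source? A game-theoretic analysis of the AI race. arXiv, April 2026.
2. S. Armstrong, N. Bostrom, C. Shulman. Racing to the precipice: a model of artificial intelligence development. *AI & Society* 31, 2016.
3. N. Raman, F. Fang, Y. Chen. Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780, 2026.
4. V. Conitzer, T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior* 63, 2008.
5. A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos, D. Poças. On the complexity of equilibrium computation in first-price auctions. *SIAM Journal on Computing* 52(1), 2023.
6. C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. EC 2023.
7. R. Mehta. Constant rank bimatrix games are PPAD-hard. STOC 2014. arXiv:1402.3350.
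8. C. Papadimitriou, B. Peng. Public goods games in directed networks. EC 2021. arXiv:2106.00718.
9. K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39(6), 2010.
10. T. Harks, M. Klimm, R. Möhring. Strong equilibria in games with the lexicographical improvement property. *International Journal of Game Theory* 42, 2013.
11. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199, 1994.
12. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
13. Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. Large supports are required for well-supported Nash equilibria. APPROX 2015. arXiv:1504.03602.
14. Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
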